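\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{iidassumption}{Assumption}
\renewcommand{\theiidassumption}{A\arabic{iidassumption}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B\arabic{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Dirac}{\mathrm{Dirac}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Super Learning without a loss function: optimal leading constants for independent and online settings with application to prediction intervals}
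\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Super Learning combines candidate algorithms by means of a loss function, but many measures of prediction error do not come from a loss. We characterize the error criteria for which any method can satisfy an oracle inequality with a uniformly vanishing remainder. The criterion is assumed Lipschitz on a compact set of predictions, and the conditional law of the outcome lies in a dominated model. We first prove a converse to the Super Learner theorem: if uniquely optimal predictions are dense, leading constant one is possible exactly when the criterion is a uniform limit of excess risks of bounded losses. We then give a formula for the optimal leading constant when the model is convex and the target is unique and uniformly continuous. The attainable constants are the same for i.i.d.\ and for arbitrarily dependent data. For finite-dimensional predictions and large libraries we also find the minimax remainder to first order. Finally, for densities on $[0,1]$ bounded above and below, we show that no loss identifies the shortest prediction interval, and yet a Super Learner for it satisfies an oracle inequality with a finite constant.
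\end{abstract}

\end{frontmatter}

\section{Introduction}

Choosing among prediction algorithms on the basis of data is a basic problem of statistics. Super Learning solves it with a loss function: the candidates are scored by cross-validation, and an oracle inequality shows that the winner does nearly as well as the best of them \citep{vdl2003,vdl2007}. The theory has grown one loss at a time. \citet{susmann2023} added the quantile loss, for both independent and sequential data. They also observed that the ensemble with the smallest quantile risk need not give the prediction intervals with the best coverage. The error that matters may thus differ from the one the loss measures, and for some targets no loss is available at all.

In this work we ask for which measures of error an oracle inequality is possible, by any method. Consider $n$ independent and identically distributed (i.i.d.) copies of $(X,Y)\sim P$, and write $Q_x$ for the law of $Y$ given $X=x$. Let $d(a,Q)$ be the error of predicting $a$ when the outcome has law $Q$. It could be the squared distance from $a$ to a quantile of $Q$, or the coverage error of an interval. The risk of a predictor $\psi$ is $R_P(\psi):=\E_P[d(\psi(X),Q_X)]$. Given candidates $\psi_1,\dots,\psi_K$, we seek $\widehat\psi$ such that
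\begin{equation}\label{eq:oracle}
\E_P\big[R_P(\widehat\psi)\big]\le C\min_{k\le K}R_P(\psi_k)+\text{remainder},
\end{equation}
with a remainder that tends to zero uniformly over $P$ and the candidates. The difficulty is that each $Q_x$ may be sampled only once, so that $R_P$ has in general no empirical counterpart.

We assume throughout that $d$ is Lipschitz on a compact set of predictions and that the laws $Q_x$ belong to a dominated model. Our first result is a converse to the Super Learner theorem. Suppose that uniquely optimal predictions are dense. If some method achieves \eqref{eq:oracle} with $C=1$, even for two candidates, then $d$ is a uniform limit of excess risks of bounded losses. In that case ordinary loss minimization achieves $C=1$ as well.

Our second result gives the price of having no loss. Suppose that the model is convex and that the optimal prediction $T(Q)$ is unique and uniformly continuous in total variation. Then the optimal leading constant is
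\[
C^*=\sup\frac{\E\,d\big(T(\E Q),Q\big)}{\min_a\E\,d(a,Q)},
\]
where the supremum is over random elements $Q$ of the model that take finitely many values. In words, $C^*$ is the largest factor lost by reporting the target of a mixture in place of the best prediction for its components. Our third result needs neither convexity nor uniqueness. It bounds the minimax remainder, for every $C$, by the value of an optimization problem involving a single observation. The bound decides which constants are attainable, and it is exact to first order for finite-dimensional predictions and large libraries.

The method behind our upper bounds also runs online. Its real-time predictions satisfy the same bounds without stationarity, mixing or Markov assumptions. Independence therefore does not improve the leading constant.

Prediction intervals show all three possible behaviors, already for densities on $[0,1]$ that are bounded above and below. Equal-tailed intervals, judged by their excess quantile risk, admit $C=1$. Shortest intervals, judged by undercoverage plus excess length, admit a finite constant but not $C=1$. Intervals at a level above one half that are judged by conditional coverage alone admit no constant.

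\paragraph{Prior Work}
Oracle inequalities for cross-validation were established by \citet{vdl2003} and \citet{vdv2006}. Optimal aggregation under a given loss has been studied by \citet{vovk1998}, \citet{tsybakov2003}, \citet{audibert2009}, \citet{vanerven2015} and \citet{hogsgaard2026}, among many others. Outside this framework, results are known for particular criteria. The closest work concerns density estimation in total variation, where the optimal constant is $2$ \citep{bkm2019,bbekm2021}; \citet{goldenshluger2009} treats $L_p$ norms in Gaussian white noise. \citet{braun2025} estimate lower bounds on conditional coverage errors. The theory of elicitation describes which targets minimize a loss \citep{gneiting2011}, and shows that shortest intervals do not, in models different from ours \citep{brehmer2021,fissler2021}. \citet{banerjee2005} characterize the criteria for which the mean is always optimal. We know of no earlier characterization of the criteria that admit an oracle inequality.

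Our proofs borrow several ideas. Update rules are obtained by minimax duality as in \citet{lattimore2021}, who build on \citet{russo2016}. Conditional laws are hidden behind a covariate that never repeats, as in \citet{barber2020}. The lower bound on the remainder uses the information-density method of \citet{han1993}; rate-distortion functions were linked to competitive prediction by \citet{weissman2003}. The converse uses an envelope argument in the spirit of \citet{milgrom2002}.

\paragraph{Outline}
Section~\ref{sec:iid} constructs the Super Learner and states the results for i.i.d.\ data. Section~\ref{sec:seq} treats sequential data. Section~\ref{sec:cases} works out three examples, and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendix.

\section{Independent setting}\label{sec:iid}

Outcomes take values in a Polish space $\cY$, and $\cQ$ is a set of laws on $\cY$. Predictions take values in a set $\cA$. We make two assumptions, which remain in force throughout the paper.

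\begin{iidassumption}[Criterion]\label{as:crit}
The space $(\cA,\dist)$ is a compact metric space. The function $d:\cA\times\cQ\to[0,\infty)$ is measurable, and for all $a,a'\in\cA$ and $Q\in\cQ$,
\[
|d(a,Q)-d(a',Q)|\le\dist(a,a'),\qquad \min_{a\in\cA}d(a,Q)=0 .
\]
\end{iidassumption}

\begin{iidassumption}[Domination]\label{as:dom}
Every $Q\in\cQ$ has a density with respect to a fixed probability measure $\nu$.
\end{iidassumption}

A Lipschitz constant can be absorbed into the metric. Note that $d\le M$, where $M$ is the diameter of $\cA$.

We observe $n$ i.i.d.\ draws from a law $P$ on $\mathcal X\times\cY$ whose conditional laws $Q_x$ belong to $\cQ$. The covariate space $\mathcal X$ is arbitrary, and $x\mapsto Q_x$ need only be measurable. The candidates $\psi_1,\dots,\psi_K:\mathcal X\to\cA$, with $K\ge2$, are fixed. If they are fitted on a training set, our upper bounds apply conditionally on that set, with $n$ the size of the validation set, and can be averaged over folds.

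A \emph{method} maps the sample, possibly with extra randomization, to a measurable function $\widehat\psi:\mathcal X\to\cA$. For $1\le C<\infty$, the minimax remainder is
\[
\Rem_C(n,K):=\sup_{\mathcal X,\psi_1,\dots,\psi_K}\ \inf_{\widehat\psi}\ \sup_P\Big\{\E_P\big[R_P(\widehat\psi)\big]-C\min_{k\le K}R_P(\psi_k)\Big\}\ \ge 0 .
\]
We call $C$ \emph{attainable} if $\Rem_C(n,K)\to0$ as $n\to\infty$ for every fixed $K$. Since $|\Rem_C-\Rem_{C'}|\le M|C-C'|$, the attainable constants form a closed half-line, possibly empty.

For a finitely supported measure $\Lambda$ on $\cQ$, write
\[
d(a,\Lambda):=\int d(a,Q)\,\Lambda(dQ),\qquad V(\Lambda):=\min_{a\in\cA}d(a,\Lambda),\qquad \bar\Lambda:=\int Q\,\Lambda(dQ).
\]
For a law $\mu$ on $\cA$, write $d(\mu,Q):=\int d(a,Q)\,\mu(da)$. The total variation distance is $\TV(Q,Q'):=\sup_E|Q(E)-Q'(E)|$.

\subsection{Super Learning}\label{sec:sl}

\paragraph{With a loss}
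Given $\ell:\cA\times\cY\to\mathbb R$, the discrete Super Learner returns the candidate that minimizes $\sum_{i\le n}\ell(\psi_k(X_i),Y_i)$.

\paragraph{Without a loss}
We replace the loss by scores that depend on the current weights of the candidates. They come from the following problem, which involves a single observation.

\begin{definition}
A \emph{scenario} $S$ is a finitely supported law of a pair $(B,Q)\in\cA\times\cQ$. Given $(B,Q)$, an outcome $Y$ is drawn from $Q$. The \emph{information} $I(S)$ is the mutual information between $B$ and $Y$. The \emph{gain} is
\[
G_C(S):=\min_{a\in\cA}\E\,d(a,Q)-C\,\E\,d(B,Q).
\]
\end{definition}

One should think of $B$ as the prediction of the best candidate. The gain is the cost of not knowing $B$, and the information is what the outcome reveals about it. Define
\begin{align*}
\Gamma_C(\lambda)&:=\sup_S\{G_C(S)-\lambda I(S)\},\\
\Omega_C(\rho)&:=\sup\Big\{\sum_u\theta_uG_C(S_u):\sum_u\theta_uI(S_u)\le\rho\Big\},
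\end{align*}
where the second supremum is over finite families of scenarios $(S_u)$ and probability vectors $(\theta_u)$. The function $\Omega_C$ is concave and nondecreasing, with values in $[0,M]$.

\begin{lemma}[Existence of scores]\label{lem:scores}
Let $\lambda,\delta>0$, and let $\pi$ be a positive probability vector on a finite set $\cN\subset\cA$. There exist a law $\mu_\pi$ on $\cA$ and a measurable function $\varphi_\pi:\cN\times\cY\to[1-e^{-\delta},\infty)$ such that $\sum_b\pi(b)\varphi_\pi(b,y)=1$ for all $y$ and, for all $b\in\cN$ and $Q\in\cQ$,
\[
d(\mu_\pi,Q)-C\,d(b,Q)\le\Gamma_C(\lambda)+\lambda\delta+\lambda\int\log\varphi_\pi(b,y)\,Q(dy).
\]
\end{lemma}

Fix $\lambda,\delta>0$. Let $\cN$ be a finite $\delta$-net of $\cA$, and let $[a]$ be a nearest point to $a$ in $\cN$. By compactness of the simplex, there is a finite set $\Pi$ of positive probability vectors on $\cN$ such that every probability vector $p$ satisfies $p\le e^\delta\pi$ for some $\pi\in\Pi$. Start from the weights $w_{1,k}=1$. For $t=1,\dots,n$, put $b_{t,k}=\psi_k(X_t)$ and proceed as follows.
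\begin{enumerate}
\item Let $p_t(b)$ be the fraction of the total weight held by the candidates with $[b_{t,k}]=b$.
\item Take the first $\pi_t\in\Pi$ with $p_t\le e^\delta\pi_t$, and predict by a draw from $\mu_{\pi_t}$.
\item Set $w_{t+1,k}=w_{t,k}\,\varphi_{\pi_t}([b_{t,k}],Y_t)$.
\end{enumerate}
The \emph{loss-free Super Learner} draws $t$ uniformly from $\{1,\dots,n\}$. At a new covariate value it applies steps 1 and 2 with the weights $(w_{t,k})_k$.

\subsection{Oracle Inequalities}

Let $\cA_0$ be the closure of the set of predictions that are the unique minimizer of $d(\cdot,Q)$ for some $Q\in\cQ$.

\begin{theorem}[Constant one requires a loss]\label{thm:converse}
Consider the following statements.
\begin{enumerate}[label=(\roman*)]
\item $\Rem_1(n,2)\to0$ as $n\to\infty$.
\item For every $\eps>0$ there is a bounded measurable loss $\ell$ such that, for all $a,a'\in\cA_0$ and $Q\in\cQ$,
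\[
\Big|d(a,Q)-d(a',Q)-\int\{\ell(a,y)-\ell(a',y)\}\,Q(dy)\Big|\le\eps .
\]
\item Whenever $\log K_n=o(n)$, there are bounded losses $\ell_n$ for which the discrete Super Learner with $K_n$ candidates satisfies \eqref{eq:oracle} with $C=1$ and a uniformly vanishing remainder.
\end{enumerate}
Then (i) implies (ii). If $\cA_0=\cA$, the three statements are equivalent.
\end{theorem}

When $\cA_0=\cA$, taking the supremum over $a'$ in (ii) shows that $d$ is within $\eps$ of the excess risk of $\ell$. A restriction such as $a,a'\in\cA_0$ is needed, because the error of a prediction that is always worse than all others can depend on $Q$ arbitrarily. The customary form of the Super Learner inequality, with constant $1+\delta$ for every $\delta>0$, already implies (i).

The optimal constant has a closed form under one more assumption.

\begin{iidassumption}[Regular target]\label{as:target}
The model $\cQ$ is convex, each $d(\cdot,Q)$ has a unique minimizer $T(Q)$, and $T$ is uniformly continuous in total variation.
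\end{iidassumption}

Since $\cA$ is bounded, $T$ then has a concave nondecreasing modulus of continuity $\omega_T$.

\begin{theorem}[Optimal leading constant]\label{thm:constant}
Assume \ref{as:target}. Let $C^*$ be the smallest $C\ge1$ such that
\[
d\big(T(\bar\Lambda),\Lambda\big)\le C\,V(\Lambda)
\]
for every finitely supported law $\Lambda$ on $\cQ$, with $C^*=\infty$ if there is no such $C$. If $C<C^*$, then $\inf_n\Rem_C(n,2)>0$. If $C\ge C^*$, then for all $n$ and $K$,
\[
\Rem_C(n,K)\le\omega_T\Big(\sqrt{\tfrac{\log K}{2n}}\Big).
\]
\end{theorem}

In particular, no constant is attainable if a mixture of two laws with the same target can have a different target. The next result does not use \ref{as:target}.

\begin{theorem}[Minimax remainder]\label{thm:remainder}
Let $C\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For all $n$ and $K$, $\Rem_C(n,K)\le\Omega_C(\log(K)/n)$. The loss-free Super Learner, suitably tuned, meets this bound up to an arbitrarily small additive error.
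\item The constant $C$ is attainable if and only if $\Omega_C(\rho)\to0$ as $\rho\downarrow0$.
\item Suppose that, for some $D$ and all $\delta\le1/2$, $\cA$ has a $\delta$-net with at most $\delta^{-D}$ points. For every $\eps>0$ there are $A$ and $n_0$, depending on $\eps$, $C$ and the problem $(\cA,\cQ,d)$, such that
\[
\Rem_C(n,K)\ge(1-\eps)\,\Omega_C(\log(K)/n)
\]
whenever $n\ge n_0$ and $\log K\ge A(\log n)^2$. If $C=1$, it suffices that $n\ge n_0$ and $K\ge n^A$.
\end{enumerate}
\end{theorem}

\section{Sequential setting}\label{sec:seq}

We now allow arbitrary dependence over time. Let $(\mathcal G_t)_{t\ge1}$ be a filtration such that $Y_t$ is $\mathcal G_{t+1}$-measurable. The $\sigma$-field $\mathcal G_t$ represents the past together with the current covariates. The candidates issue $\mathcal G_t$-measurable predictions $b_{t,k}\in\cA$, so they may be refitted at every step. Our only requirement on the data is the following.

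\begin{assumption}[Model]\label{as:online}
For every $t$, the outcome $Y_t$ has a regular conditional law $Q_t\in\cQ$ given $\mathcal G_t$.
\end{assumption}

\subsection{Super Learner}

The online loss-free Super Learner runs steps 1--3 of Section~\ref{sec:sl} on the predictions $b_{t,k}$, and reports the draw made in step 2 before $Y_t$ is seen. Its risk up to time $n$ and the risk of candidate $k$ are
\[
\widetilde R_n(\mathrm{SL}):=\frac1n\sum_{t=1}^nd(\mu_{\pi_t},Q_t),\qquad
\widetilde R_n(k):=\frac1n\sum_{t=1}^nd(b_{t,k},Q_t).
\]
When several locations report at each time, as in \citet{susmann2023}, one can run a copy at each location and average the bounds below.

\subsection{Oracle Inequalities}

\begin{theorem}\label{thm:online}
Assume \ref{as:online}, and let $r:=\Gamma_C(\lambda)+\lambda\log(K)/n+(2\lambda+C)\delta$. Then
\begin{align}
\E\big[\widetilde R_n(\mathrm{SL})\big]&\le C\min_{k\le K}\E\big[\widetilde R_n(k)\big]+r,\label{eq:online1}\\
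\E\big[\widetilde R_n(\mathrm{SL})\big]&\le C\,\E\Big[\min_{k\le K}\widetilde R_n(k)\Big]+r+\lambda H_\delta\sqrt{\frac{2\log K}{n}},\label{eq:online2}
\end{align}
where $H_\delta<\infty$ depends only on $\delta$ and $\cA$. The infimum of $r$ over $\lambda,\delta>0$ is $\Omega_C(\log(K)/n)$. If $C$ is attainable and $\log K_n=o(n)$, then $\lambda_n$ and $\delta_n$ can be chosen so that both remainders tend to zero.
\end{theorem}

Conversely, any online method can be run on an i.i.d.\ sample and frozen at a uniformly drawn time. The expected risk of the resulting predictor is the expected average online risk. The lower bounds of Section~\ref{sec:iid} therefore apply to all online methods. In particular, the two settings have the same attainable constants.

\section{Case Studies}\label{sec:cases}

In this section $\cY=[0,1]$, and $\cQ$ is the set of laws whose Lebesgue density takes values in $[f_-,f_+]$, where $0<f_-<1<f_+$. The stated upper bounds are proved as bounds on $\Omega_C$, so they carry over to sequential data by Theorem~\ref{thm:online}.

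\subsection{Squared error of a quantile}

Let $\alpha\in(0,1)$, $\cA=[0,1]$ and $d(a,Q)=(a-q_\alpha(Q))^2$, where $q_\alpha(Q)$ is the $\alpha$-quantile. The excess quantile risk lies between $f_-d/2$ and $f_+d/2$, so passing through the quantile loss gives the constant $f_+/f_-$. The optimal constant is smaller.

\begin{proposition}\label{prop:quantile}
The optimal leading constant is $C^*=(f_++f_-)^2/(4f_+f_-)$. For every $\eta>0$,
\[
\Rem_{(1+\eta)C^*}(n,K)\le\frac{1+1/\eta}{2f_-^2}\cdot\frac{\log K}{n}.
\]
\end{proposition}

\subsection{Shortest prediction intervals}

Let $\beta\in(0,1)$, and let $\cA$ be the set of closed subintervals of $[0,1]$. Write $|a|$ for the length of $a$, and $\len(Q)$ for the smallest length of an interval with $Q$-probability $\beta$. The criterion
\[
d(a,Q)=\big(\beta-Q(a)\big)_++\big(|a|-\len(Q)\big)_+
\]
adds undercoverage to excess length. It vanishes exactly at the shortest intervals of $Q$.

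\begin{proposition}\label{prop:shortest}
\begin{enumerate}[label=(\alph*)]
\item No integrable loss has its risk uniquely minimized at the shortest interval for every $Q\in\cQ$ whose shortest interval is unique. Moreover, $C=1$ is not attainable.
\item With $C=(1+f_+)/f_-$, we have $\Rem_C(n,K)\le C\sqrt{\log(K)/(2n)}$ for all $n$ and $K$.
\end{enumerate}
\end{proposition}

Part (b) requires neither smoothness nor unimodality of the conditional densities.

\subsection{Conditional coverage alone}

Keep the same $\cA$, let $\beta\in(1/2,1)$, and let $d(a,Q)=|Q(a)-\beta|$.

\begin{proposition}\label{prop:coverage}
There is $c>0$ such that $\Rem_C(n,2)\ge c$ for all $n$ and $C$.
\end{proposition}

The proof only uses laws under which one of the two candidates has exact conditional coverage. Thus no ensemble method inherits this property from its library, even approximately, uniformly over the model.

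\section{Discussion}\label{sec:disc}

Under our assumptions, loss functions account for every oracle inequality with constant one, apart from predictions outside $\cA_0$. They do not account for every oracle inequality: once a larger constant is accepted, Super Learning extends to a target that no loss identifies. For a new criterion, the question reduces to bounding the gain of a scenario by its information. For shortest intervals this takes a few lines.

Our results have limitations. They are bounds in expectation, and the impossibility statements concern guarantees that are uniform over $P$. Smoothness of $x\mapsto Q_x$ may allow smaller constants. The remainder is shown to be sharp only for large libraries. The scores of Lemma~\ref{lem:scores} solve a convex problem that does not involve the data, but this problem may be infinite-dimensional and we make no claim of computational efficiency. Closed-form scores, and the exact constant for shortest intervals, remain to be found.

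\appendix
\section{Theoretical Background}

We use two published results, besides the inequalities of Pinsker and Hoeffding--Azuma.

\emph{Minimax theorem} \citep[Theorem 2]{fan1953}. Let $F$ be a compact convex subset of a Hausdorff topological vector space, and let $F'$ be a convex set. If $f:F\times F'\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_F\sup_{F'}f=\sup_{F'}\min_Ff$.

\emph{Bernstein's inequality} \citep[Section 2.7]{blm2013}. If $\xi_1,\dots,\xi_n$ are independent, $\xi_i\le\zeta$ for some $\zeta>0$, and $\sum_i\E\xi_i^2\le v$, then for $x>0$,
\[
\Prob\Big(\sum_i(\xi_i-\E\xi_i)\ge x\Big)\le\exp\Big(-\frac{x^2}{2(v+\zeta x/3)}\Big).
\]

For a scenario $S$, let $P_Y$ and $P_{Y|B}$ be the marginal and conditional laws of $Y$. By the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:pinsker}
\tau(S):=\E\,\TV(P_{Y|B},P_Y)\le\big\{\E\,\TV(P_{Y|B},P_Y)^2\big\}^{1/2}\le\sqrt{I(S)/2}.
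\end{equation}
We also have, for $\rho>0$,
\begin{equation}\label{eq:dual}
\Omega_C(\rho)=\inf_{\lambda>0}\{\Gamma_C(\lambda)+\lambda\rho\}.
\end{equation}
The inequality ``$\le$'' is immediate. For the reverse, let $\lambda_0\ge0$ be a supergradient of $\Omega_C$ at $\rho$. Then $G_C(S)\le\Omega_C(I(S))\le\Omega_C(\rho)+\lambda_0(I(S)-\rho)$ for every $S$. Hence $\Gamma_C(\lambda)\le\Omega_C(\rho)-\lambda_0\rho$ for all $\lambda>\lambda_0$, and we let $\lambda\downarrow\lambda_0$.

\subsection{Independent setting}

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
Let $\Phi$ be the set of $\varphi\in L^2(\nu)^{\cN}$ such that $\varphi\ge1-e^{-\delta}$ and $\sum_b\pi(b)\varphi(b,\cdot)=1$, $\nu$-almost everywhere. This set is bounded, closed and convex, hence weakly compact. The set of laws $\mu$ on $\cA$ is compact for weak convergence. For a scenario $S$ with $B\in\cN$, define
\[
f(\mu,\varphi;S):=\E\big[d(\mu,Q)-C\,d(B,Q)-\lambda\log\varphi(B,Y)\big].
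\]
This function is affine in $S$, and affine and continuous in $\mu$. It is convex in $\varphi$. It is also norm-continuous in $\varphi$, by \ref{as:dom} and bounded convergence, and is therefore weakly lower semicontinuous.

Given $S$, let $\mu$ be the point mass at a minimizer of $\E\,d(\cdot,Q)$, and let
\[
\varphi(b,y)=e^{-\delta}\,\frac{\Prob(B=b\mid Y=y)}{\pi(b)}+1-e^{-\delta}.
\]
Then $\varphi\in\Phi$. If $p$ is the law of $B$, then $\E\log\varphi(B,Y)\ge I(S)+\mathrm{KL}(p\,\|\,\pi)-\delta\ge I(S)-\delta$. Hence $f(\mu,\varphi;S)\le\Gamma_C(\lambda)+\lambda\delta$. By the minimax theorem, a single pair $(\mu_\pi,\varphi_\pi)$ satisfies this bound for all $S$, and in particular for all point masses. Finally, set $\varphi_\pi=1$ on the $\nu$-null set where the constraints fail.
\end{proof}

Our lower bounds come from an \emph{auxiliary experiment}, in which the conditional law is drawn afresh for every observation. Let $\mathcal Z$ be a finite set, let $\psi_1,\dots,\psi_K:\mathcal Z\to\cA$, and let $\kappa$ be a random index in $\{1,\dots,K\}$. Given $\kappa=k$, the triples $(Z_i,Q_i,Y_i)$, $i\le n+1$, are i.i.d. The pair $(Z_i,Q_i)$ has a finitely supported law $\Xi_k$ on $\mathcal Z\times\cQ$, and $Y_i$ is drawn from $Q_i$.

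\begin{lemma}\label{lem:hide}
For every auxiliary experiment,
\[
\Rem_C(n,K)\ge\inf_{\widehat a}\E\big[d(\widehat a,Q_{n+1})-C\,d(\psi_\kappa(Z_{n+1}),Q_{n+1})\big],
\]
where $\widehat a$ ranges over randomized functions of $(Z_i,Y_i)_{i\le n}$ and $Z_{n+1}$.
\end{lemma}

\begin{proof}
Take $\mathcal X=\mathcal Z\times\{1,\dots,N\}$, with candidates that ignore the second coordinate. We construct $P$ at random. First draw $\kappa$. Then, independently for each $(z,j)$, draw $Q_{z,j}$ from the conditional law of $Q$ given $Z=z$ under $\Xi_\kappa$. Under $P$, the covariate is $X=(Z,J)$, where $Z$ has its $\Xi_\kappa$-marginal law and $J$ is uniform and independent of $Z$. The outcome is drawn from $Q_{Z,J}\in\cQ$.

For any method, the supremum over $P$ in the definition of $\Rem_C$ is at least the average of $\E_P[R_P(\widehat\psi)]-CR_P(\psi_\kappa)$. If $X_{n+1}$ is a further draw, this average equals
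\[
\E\big[d(\widehat\psi(X_{n+1}),Q_{X_{n+1}})-C\,d(\psi_\kappa(Z_{n+1}),Q_{X_{n+1}})\big].
\]
Conditionally on any distinct values of $J_1,\dots,J_{n+1}$, the variables $\kappa$ and $(Z_i,Q_{X_i},Y_i)_i$ follow the auxiliary experiment. The probability of a repeated value tends to zero as $N\to\infty$, and the integrand is bounded.
\end{proof}

\begin{lemma}\label{lem:const}
If $B$ takes at most $K$ values in the scenario $S$, then $\Rem_C(n,K)\ge G_C(S)-Mn\,\tau(S)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:hide} with $\mathcal Z$ a singleton. The candidates are the values $b_k$ of $B$, the index $\kappa$ is that of $B$, and $\Xi_k$ is the law of $Q$ given $B=b_k$. Let $\mu_b$ and $\mu$ be the laws of $\widehat a$ when the sample is drawn from $P_{Y|B=b}$ and from $P_Y$. Then $\TV(\mu_b,\mu)\le n\,\TV(P_{Y|B=b},P_Y)$. Hence
\[
\E\,d(\widehat a,Q_{n+1})=\E\,d(\mu_B,Q)\ge\E\,d(\mu,Q)-Mn\,\tau(S)\ge\min_a\E\,d(a,Q)-Mn\,\tau(S).\qedhere
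\]
\end{proof}

\begin{lemma}\label{lem:pin}
Suppose that $a$ is the unique minimizer of $d(\cdot,Q)$, and let $\eps>0$. There is $s>0$ such that, for every finitely supported law $\Lambda$,
\[
d(a,\Lambda)-\eps\le V\big(\Lambda+s\,\Dirac(Q)\big)\le d(a,\Lambda).
\]
\end{lemma}

\begin{proof}
The upper bound holds because $d(a,Q)=0$. By compactness, we can choose $s$ such that $s\,d(a',Q)\ge M\ge d(a,\Lambda)$ whenever $\dist(a',a)\ge\eps$. For all other $a'$, we have $d(a',\Lambda)\ge d(a,\Lambda)-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Clearly (iii) implies (i). Suppose that (ii) holds and that $\cA_0=\cA$. By Hoeffding's maximal inequality, the expected $\ell$-risk of the discrete Super Learner exceeds that of any fixed candidate by at most $\|\ell\|_\infty\sqrt{2\log(K)/n}$. Its remainder in \eqref{eq:oracle} is at most this quantity plus $\eps$. Letting $\eps$ tend to zero slowly enough with $n$ gives (iii).

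It remains to show that (i) implies (ii). We may assume that $\cA_0$ is not empty. Put
\[
\omega(\delta):=\inf_n\{2\,\Rem_1(n,2)+Mn\delta\},
\]
so that $\omega(\delta)\to0$ as $\delta\to0$ by (i). Call two finitely supported laws $\Lambda_1,\Lambda_2$ \emph{$\delta$-close} if $\TV(\bar\Lambda_1,\bar\Lambda_2)\le\delta$.

\emph{Step 1: close laws share a nearly optimal prediction.}
Let $\Lambda_1,\Lambda_2$ be $\delta$-close. Choose $i\in\{1,2\}$ by a fair coin, draw $Q$ from $\Lambda_i$, and let $B$ be a minimizer of $d(\cdot,\Lambda_i)$. This scenario has $\tau(S)\le\delta/2$, so Lemma~\ref{lem:const} gives
\[
V(\Lambda_1+\Lambda_2)-V(\Lambda_1)-V(\Lambda_2)=2G_1(S)\le\omega(\delta).
\]
A minimizer of $d(\cdot,\Lambda_1+\Lambda_2)$ is therefore within $\omega(\delta)$ of optimal for both $\Lambda_1$ and $\Lambda_2$.

\emph{Step 2: close laws give nearly the same error differences.}
Fix $\eps>0$ and a prediction $a$ that uniquely minimizes $d(\cdot,Q)$ for some $Q$. Take $s$ from Lemma~\ref{lem:pin}. For $\delta$-close $\Lambda_1,\Lambda_2$ and an integer $m\ge1$, define
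\[
F_i(j):=V\big(\Lambda_i+(js/m)\,\Dirac(Q)\big),\qquad i=1,2,\quad j=0,\dots,m.
\]
For each $j$, the two measures are $\delta$-close after normalization. By Step 1, some $a_j$ is within $\omega':=(1+s)\omega(\delta)$ of optimal for both. Using $a_j$ at index $j+1$, and $a_{j+1}$ at index $j$, we get
\begin{align*}
F_1(j+1)&\le F_1(j)+\omega'+(s/m)\,d(a_j,Q),\\
F_2(j)&\le F_2(j+1)+\omega'-(s/m)\,d(a_{j+1},Q).
\end{align*}
Add these inequalities and sum over $j$. The terms $d(a_j,Q)$ telescope. The same argument applies with the two laws exchanged, so
\[
\big|\{F_1(m)-F_2(m)\}-\{F_1(0)-F_2(0)\}\big|\le2m\omega'+sM/m .
\]
Choose first $m$ and then $\delta>0$ so that the right side is at most $\eps$. These choices do not depend on $\Lambda_1,\Lambda_2$. By Lemma~\ref{lem:pin}, all $\delta$-close pairs satisfy
\begin{equation}\label{eq:diff}
\big|\{d(a,\Lambda_1)-d(a,\Lambda_2)\}-\{V(\Lambda_1)-V(\Lambda_2)\}\big|\le2\eps .
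\end{equation}

\emph{Step 3: construction of the loss.}
Take a finite $\eps$-net $c_0,\dots,c_N$ of $\cA_0$ that consists of unique minimizers. Take $\delta$ small enough that \eqref{eq:diff} holds for each of them. Fix $j$, and put $g=d(c_j,\cdot)-d(c_0,\cdot)$ and $H=2M/\delta$. For all finitely supported laws $\Lambda_1,\Lambda_2$,
\[
\int g\,d(\Lambda_1-\Lambda_2)\le4\eps+H\,\TV(\bar\Lambda_1,\bar\Lambda_2).
\]
For $\delta$-close pairs this follows from \eqref{eq:diff}, and for the others from $|g|\le M$.

The last term is the maximum of $\int v\,d(\bar\Lambda_1-\bar\Lambda_2)$ over the set $\{v\in L^\infty(\nu):0\le v\le H\}$. This set is weak$^*$ compact, and the integral is weak$^*$ continuous by \ref{as:dom}. The minimax theorem provides a single $v_j$ such that
\[
\int g\,d(\Lambda_1-\Lambda_2)-\int v_j\,d(\bar\Lambda_1-\bar\Lambda_2)\le4\eps
\]
for all pairs. Taking point masses shows that $Q\mapsto g(Q)-\int v_j\,dQ$ has oscillation at most $4\eps$. After adding a constant to $v_j$, its absolute value is at most $2\eps$. Define $\ell(a,\cdot)=v_j$, where $c_j$ is the first nearest net point to $a$. Then (ii) holds with $6\eps$ in place of $\eps$.
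\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $C<C^*$, and choose $\Lambda$ with $d(T(\bar\Lambda),\Lambda)>CV(\Lambda)$. Consider the following scenario. With probability $1/(1+s)$, draw $Q$ from $\Lambda$ and let $B$ be a minimizer of $d(\cdot,\Lambda)$. Otherwise let $Q=\bar\Lambda$ and $B=T(\bar\Lambda)$. The outcome has law $\bar\Lambda$ in both cases, so $\tau(S)=0$. Moreover,
\[
(1+s)\,G_C(S)=V\big(\Lambda+s\,\Dirac(\bar\Lambda)\big)-CV(\Lambda),
\]
which is positive for a suitable $s$ by Lemma~\ref{lem:pin}. Lemma~\ref{lem:const} gives the first claim.

Now let $C\ge C^*$, and let $S$ be any scenario. Applying the definition of $C^*$ to the law of $Q$ given $B$ yields
\begin{equation}\label{eq:plug}
\E\,d\big(T(P_{Y|B}),Q\big)\le C^*\,\E\,d(B,Q).
\end{equation}
Take $a=T(P_Y)$ in the definition of the gain. By \ref{as:crit}, the concavity of $\omega_T$ and \eqref{eq:pinsker},
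\[
G_C(S)\le\E\,\dist\big(T(P_Y),T(P_{Y|B})\big)\le\omega_T\big(\sqrt{I(S)/2}\big).
\]
The right side is concave and nondecreasing in $I(S)$, so $\Omega_C(\rho)\le\omega_T(\sqrt{\rho/2})$. Theorem~\ref{thm:remainder}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remainder}]
(a) We use Theorem~\ref{thm:online}, whose inequality \eqref{eq:online1} is proved below from Lemma~\ref{lem:scores} alone. For i.i.d.\ data, $\E[\widetilde R_n(k)]=R_P(\psi_k)$. The weights at time $t$ are independent of $X_t$, so the expected risk of the loss-free Super Learner is $\E[\widetilde R_n(\mathrm{SL})]$. Now apply \eqref{eq:dual} and let $\delta\to0$.

(b) Sufficiency follows from (a). Suppose that $\gamma:=\lim_{\rho\downarrow0}\Omega_C(\rho)>0$. By \eqref{eq:dual}, $\Gamma_C(\lambda)\ge\gamma$ for every $\lambda$. Hence there is a scenario with gain at least $\gamma/2$ and information at most $M/\lambda$. Round $B$ to a fixed $\gamma/(4C)$-net with at most $K$ points. The gain remains at least $\gamma/4$, and the information does not increase. Apply Lemma~\ref{lem:const} and \eqref{eq:pinsker}, and let $\lambda\to\infty$. This gives $\Rem_C(n,K)\ge\gamma/4$ for every $n$.

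(c) Put $\rho=\log(K)/n$, and let $\eps<1/5$ and $n\ge3$. The claim is trivial if $\Omega_C$ vanishes identically. Otherwise concavity gives $\Omega_C(1)>0$ and
\begin{equation}\label{eq:floor}
\Omega_C(\rho)\ge\Omega_C(1)\log(2)/n .
\end{equation}

\emph{Step 1: the experiment.}
Choose a mixture of scenarios $(S_u)$, with random index $U$, whose average information is at most $(1-3\eps)\rho$ and whose average gain is at least $(1-3\eps)\Omega_C(\rho)-n^{-2}$. This is possible by concavity. In each scenario, round $B$ to an $n^{-2}$-net with $m\le n^{2D}$ points. Then replace each value $b$ by a minimizer of $\E[d(\cdot,Q)\mid U=u,B=b]$. Neither operation increases the information, and the second does not decrease the gain. The new average information $\bar I$ and average gain $g$ satisfy
\[
n\bar I\le(1-3\eps)\log K,\qquad g\ge(1-3\eps)\Omega_C(\rho)-(1+C)n^{-2}.
\]
Let $p_u$ be the law of $B$ given $U=u$. It has at most $m$ atoms. Define
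\[
\Delta_u(a,b):=\E[d(a,Q)-C\,d(b,Q)\mid U=u,B=b].
\]
Then $|\Delta_u|\le CM$. Because each $b$ is a conditional minimizer, also $\Delta_u\ge-(C-1)M$.

We apply Lemma~\ref{lem:hide} with $\kappa$ uniform and $Z=(U,B^1,\dots,B^K)$, where the $B^k$ are i.i.d.\ with law $p_U$ given $U$. The candidates are $\psi_k(Z)=B^k$. Under $\Xi_k$, the variable $Q$ is drawn from its conditional law in the scenario $S_U$ given $B=B^k$.

\emph{Step 2: the posterior of $\kappa$ is spread out.}
Let $\Prob_0$ be the law of the $n$ observations when each outcome is drawn given $U$ alone. Put
\[
r(u,b,y):=\Prob(B=b\mid U=u,Y=y)/p_u(b).
\]
Given $\kappa=k$, the data have density $L_k=\prod_{i\le n}r(U_i,B_i^k,Y_i)$ with respect to $\Prob_0$. Their marginal density is $\bar L=K^{-1}\sum_kL_k$, and the posterior of $\kappa$ is $w_k=L_k/(K\bar L)$. Let $\eta=K^{-\eps}$. Since $\Prob(\bar L\le\eta)\le\eta$,
\[
h:=\Prob(w_\kappa>\eta)\le\eta+\Prob\big(\log L_\kappa>(1-2\eps)\log K\big).
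\]

The variable $\log L_\kappa$ is a sum of $n$ independent copies of $\xi=\log r(U,B,Y)$, where $\E\xi=\bar I$ and $\E e^{-\xi}\le1$. Let $\zeta=\log(mn^3)\ge2$. Since $\xi\le-\log p_U(B)$, we have $\Prob(\xi>\zeta)\le me^{-\zeta}=n^{-3}$. The function $x\mapsto e^{-x}-1+x$ is at least $x^2/2$ for $x\le0$. For $x\ge0$ it is increasing and at least $x^2/(2+x)$. Consequently,
\[
\E\min(\xi,\zeta)^2\le(2+\zeta)\,\E[e^{-\xi}-1+\xi]\le2\zeta\bar I .
\]
Bernstein's inequality for the truncated variables, with $v=2\zeta\log K$ and $x=\eps\log K$, gives
\begin{equation}\label{eq:heavy}
h\le\eta+n^{-2}+\exp\Big(-\frac{\eps^2\log K}{5\zeta}\Big).
\end{equation}

\emph{Step 3: the data do not help at a new point.}
Write $Z_{n+1}=(U,B^1,\dots,B^K)$. It is independent of $\kappa$ and the data. Given the data and $Z_{n+1}$, the integrand of Lemma~\ref{lem:hide} for a prediction $a$ has mean $\sum_kw_k\Delta_U(a,B^k)$. Put
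\[
\sigma=\sum_{k:\,w_k\le\eta}w_k,\qquad \widehat p(b)=\sum_{k:\,w_k\le\eta}w_k\,\mathbb I[B^k=b].
\]
Then $\E\sigma=1-h$. Since $\min_a\sum_bp_u(b)\Delta_u(a,b)=G_C(S_u)$, we have for every $a$
\[
\sum_kw_k\Delta_U(a,B^k)\ge\sigma\,G_C(S_U)-CM\,\|\widehat p-\sigma p_U\|_1-(C-1)M(1-\sigma).
\]
Given the data and $U$, the variable $\widehat p(b)$ has mean $\sigma p_U(b)$ and variance at most $\eta\,p_U(b)$. Thus $\E\|\widehat p-\sigma p_U\|_1\le\sqrt{m\eta}$. As $\sigma$ is independent of $U$,
\[
\Rem_C(n,K)\ge(1-h)g-CM\sqrt{m\eta}-(C-1)Mh .
\]

Recall that $\zeta\le(2D+3)\log n$, and take $A$ and $n$ large. If $K\ge n^A$, then $\sqrt{m\eta}\le n^{-2}$, and \eqref{eq:heavy} gives $h\le\eps$. This suffices when $C=1$. If $\log K\ge A(\log n)^2$, then moreover $h\le3n^{-2}$. In both cases $\Rem_C(n,K)\ge(1-4\eps)\Omega_C(\rho)-O(n^{-2})$, uniformly in $K$. By \eqref{eq:floor}, this is at least $(1-5\eps)\Omega_C(\rho)$ for large $n$. Replacing $\eps$ by $\eps/5$ proves (c).
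\end{proof}

\subsection{Online setting}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $\xi_{t,k}=\log\varphi_{\pi_t}([b_{t,k}],Y_t)$. We have $1-e^{-\delta}\le\varphi_\pi\le1/\min_b\pi(b)$, and $\Pi$ is finite. Hence $|\xi_{t,k}|\le H_\delta$ for a constant $H_\delta$. At time $t$, the total weight is multiplied by
\[
\sum_bp_t(b)\,\varphi_{\pi_t}(b,Y_t)\le e^\delta\sum_b\pi_t(b)\,\varphi_{\pi_t}(b,Y_t)=e^\delta .
\]
Therefore $\sum_{t\le n}\xi_{t,k}=\log w_{n+1,k}\le\log K+n\delta$. Apply Lemma~\ref{lem:scores} with $b=[b_{t,k}]$ and $Q=Q_t$. Rounding changes $d$ by at most $\delta$, so
\[
d(\mu_{\pi_t},Q_t)-C\,d(b_{t,k},Q_t)\le\Gamma_C(\lambda)+(\lambda+C)\delta+\lambda\,\E[\xi_{t,k}\mid\mathcal G_t].
\]
Averaging over $t$ gives, almost surely for all $k$,
\[
\widetilde R_n(\mathrm{SL})-C\,\widetilde R_n(k)\le r+\frac\lambda n\sum_{t=1}^n\big(\E[\xi_{t,k}\mid\mathcal G_t]-\xi_{t,k}\big).
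\]
The sum has mean zero, which proves \eqref{eq:online1}. It is a martingale whose increments lie in predictable intervals of length $2H_\delta$. By the Hoeffding--Azuma bound, its maximum over $k$ has expectation at most $H_\delta\sqrt{2n\log K}$. This proves \eqref{eq:online2}.

The infimum of $r$ is given by \eqref{eq:dual}. If $C$ is attainable, then $\inf_\lambda\Gamma_C(\lambda)=0$ by Theorem~\ref{thm:remainder}(b) and \eqref{eq:dual}. For fixed $\lambda$ and $\delta$, both remainders tend to $\Gamma_C(\lambda)+(2\lambda+C)\delta$ when $\log K_n=o(n)$. This limit can be made arbitrarily small, so a diagonal choice of $(\lambda_n,\delta_n)$ proves the last claim.
\end{proof}

\subsection{Case studies}

\begin{proof}[Proof of Proposition~\ref{prop:quantile}]
We have $|q_\alpha(Q)-q_\alpha(Q')|\le\TV(Q,Q')/f_-$, so \ref{as:target} holds. Let $Q\sim\Lambda$, and write $q=q_\alpha(Q)$ and $\bar q=q_\alpha(\bar\Lambda)$. Then $Q([0,\bar q])-\alpha=W(\bar q-q)$ for some $W\in[f_-,f_+]$. The left side has mean zero, so $\bar q-\E q=\mathrm{Cov}(W,q)/\E W$. By the Cauchy--Schwarz inequality,
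\[
\E(\bar q-q)^2=\mathrm{Var}(q)+\frac{\mathrm{Cov}(W,q)^2}{(\E W)^2}\le\frac{\E W^2}{(\E W)^2}\,V(\Lambda).
\]
Since $(f_+-W)(W-f_-)\ge0$,
\[
\E W^2\le(f_++f_-)\E W-f_+f_-\le\frac{(f_++f_-)^2}{4f_+f_-}\,(\E W)^2 .
\]

To see that the bound is attained, consider two distribution functions given on $[\alpha-\eps,\alpha+\eps]$ by $\alpha+f_+(y-\alpha+\eps)$ and $\alpha+f_-(y-\alpha-\eps)$, and interpolated linearly on the rest of $[0,1]$. Both belong to $\cQ$ for small $\eps$. Give them probabilities proportional to $f_-$ and $f_+$, respectively. Then $W$ equals $f_+$ and $f_-$, respectively, and all the inequalities above are equalities. Theorem~\ref{thm:constant} gives the value of $C^*$.

For any scenario, the triangle inequality in $L^2$, \eqref{eq:plug} and \eqref{eq:pinsker} give
\[
\big\{\E\,d(q_\alpha(P_Y),Q)\big\}^{1/2}\le\big\{C^*\,\E\,d(B,Q)\big\}^{1/2}+f_-^{-1}\sqrt{I(S)/2}.
\]
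Squaring shows that $G_{(1+\eta)C^*}(S)\le(1+1/\eta)I(S)/(2f_-^2)$. Now apply Theorem~\ref{thm:remainder}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shortest}]
(a) \emph{Step 1: a three-parameter family.}
Let $f_0(y)=1+c(1/4-|y-1/2|)$, with $c>0$ so small that $f_-<f_0<f_+$. Its unique shortest interval has the form $[1/2-h,1/2+h]$. Put $\gamma=f_0(1/2+h)$. Fix $z_0>0$ such that the windows of radius $z_0$ around the two endpoints avoid $0$, $1/2$ and $1$. For $x=(x_1,x_2,x_3)\in\mathbb R^3$ and $|z|\le z_0$, set
\begin{align*}
f_x(\tfrac12+h+z)&=\gamma+c\{x_2-(1+x_3)z\},\\
f_x(\tfrac12-h+z)&=\gamma-c\{x_2-(1-x_3)z\}.
\end{align*}
Between the windows, let $f_x$ be $f_0$ plus a constant. On the rest of $[0,1]$, let it be $f_0$ plus another constant. Choose the constants so that $f_x$ has total mass one and gives mass $\beta-x_1$ to $[1/2-h,1/2+h]$. The resulting law $Q^x$ is affine in $x$, and belongs to $\cQ$ for small $x$.

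Write $a(u,s)=[\frac12-h+s-u,\ \frac12+h+s+u]$. By compactness and uniqueness at $x=0$, all shortest intervals of $Q^x$ tend to $a(0,0)$ as $x\to0$. A shortest interval has mass $\beta$. It also maximizes mass among its translates, so the density is the same at its two endpoints. For $a(u,s)$, these two conditions read
\[
x_1=2\gamma u+c\,(2x_2s-s^2-u^2-2x_3su),\qquad x_2=s+x_3u .
\]
Writing $\theta=x_3$, they are equivalent to
\[
x=\chi(u,s,\theta):=\big(2\gamma u+c(s^2-u^2),\ s+\theta u,\ \theta\big).
\]
The map $\chi$ is a local diffeomorphism at the origin. Hence, for small $(u,s,\theta)$, the interval $a(u,s)$ is the unique shortest interval of $Q^{\chi(u,s,\theta)}$.

\emph{Step 2: no affine risk identifies these intervals.}
Suppose that there are functions $L(a,x)=l_0(a)+\sum_{j=1}^3l_j(a)x_j$, defined for the intervals $a=a(u,s)$ with small $(u,s)$, such that $L(\cdot,x)$ is uniquely minimized at the shortest interval of $Q^x$ for all small $x$. The function $H(x)=\min_aL(a,x)$ is concave near the origin, and hence locally Lipschitz.

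Let $(u,s)$ move along a line segment, and let a prime denote the derivative along it. The function $\Phi_\theta=H(\chi(u,s,\theta))$ is Lipschitz along the segment. At each point, $H$ is touched from above by the affine function $L(a(u,s),\cdot)$. Thus $\Phi_\theta'=\sum_jl_j(a(u,s))\,\chi_j'$ wherever the derivative exists. It follows that, almost everywhere,
\[
(\Phi_\theta-\Phi_0)'=\theta\,l_2(a(u,s))\,u' .
\]
Fix small $\theta,\eps>0$, and integrate around the boundary of the rectangle $[0,\eps]\times[-\eps,\eps]$. We obtain
\[
\int_0^\eps\big\{l_2(a(u,\eps))-l_2(a(u,-\eps))\big\}\,du=0 .
\]
Now put $a_\pm=a(u,\pm\eps)$ and $x_\pm=\chi(u,\pm\eps,0)$, so that $x_+-x_-=(0,2\eps,0)$. Adding the inequalities $L(a_+,x_+)<L(a_-,x_+)$ and $L(a_-,x_-)<L(a_+,x_-)$ gives $l_2(a_+)<l_2(a_-)$. The integrand is therefore negative everywhere, which is a contradiction.

\emph{Step 3: conclusion.}
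A loss as in the statement would give $L(a,x)=\int\ell(a,y)\,Q^x(dy)$, contradicting Step 2. Suppose next that $C=1$ is attainable. The intervals $a(u,s)$ belong to $\cA_0$. By Theorem~\ref{thm:converse}, the function $L(a,x)=d(a,Q^x)-d(a(0,0),Q^x)$ is a uniform limit of affine functions of $x$, and is therefore affine. This again contradicts Step 2.

(b) Let $Q\in\cQ$ and $b\in\cA$. Lengthening or shortening $b$ until it has mass $\beta$ shows that
\begin{equation}\label{eq:stretch}
\len(Q)\le|b|+\frac{(\beta-Q(b))_+}{f_-},\qquad (Q(b)-\beta)_+\le f_+\big(|b|-\len(Q)\big)_+ .
\end{equation}
Given a scenario $S$, let $a$ be a shortest interval of $P_Y\in\cQ$. By Jensen's inequality,
\[
\E\big(\beta-P_Y(B)\big)_+\le\E\big(\beta-P_{Y|B}(B)\big)_++\tau(S)\le\E\big(\beta-Q(B)\big)_++\tau(S).
\]
The first part of \eqref{eq:stretch} gives $|a|\le|B|+(\beta-P_Y(B))_+/f_-$. Since $f_-<1$,
\[
\E\big(|a|-\len(Q)\big)_+\le\{\E\,d(B,Q)+\tau(S)\}/f_- .
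\]
Moreover $\E\,Q(a)=\beta$. By the second part of \eqref{eq:stretch},
\[
\E\big(\beta-Q(a)\big)_+=\E\big(Q(a)-\beta\big)_+\le f_+\,\E\big(|a|-\len(Q)\big)_+ .
\]
Together these give $\E\,d(a,Q)\le C\{\E\,d(B,Q)+\tau(S)\}$. By \eqref{eq:pinsker}, $\Omega_C(\rho)\le C\sqrt{\rho/2}$, and Theorem~\ref{thm:remainder}(a) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coverage}]
Let $g(y)=\eps\,(\min\{y,\beta-y\})_+$. For small $\eps>0$, the laws $Q_\pm$ with distribution functions $y\pm g(y)$ belong to $\cQ$, and their average is uniform. An interval $[a_1,a_2]$ has mass $\beta$ under both exactly when $a_2-a_1=\beta$ and $g(a_1)=g(a_2)$. In that case $a_2\ge\beta$ and $a_1\le1-\beta<\beta$, which forces $a_1=0$. Thus $[0,\beta]$ is the only such interval. Likewise, $[1-\beta,1]$ is the only such interval for the images $Q'_\pm$ of $Q_\pm$ under $y\mapsto1-y$.

Let $(B,Q)$ be uniform on the four pairs $([0,\beta],Q_\pm)$ and $([1-\beta,1],Q'_\pm)$. Then $\tau(S)=0$ and $\E\,d(B,Q)=0$. No interval has zero error under all four laws, so $c:=\min_a\E\,d(a,Q)$ is positive by compactness. Lemma~\ref{lem:const} gives $\Rem_C(n,2)\ge c$.
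\end{proof}

\end{document}
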